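\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fnet}{\widehat f_{\mathrm{net}}}
\newcommand{\fpilot}{\widehat f_{\mathrm{pilot}}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of Optimal Nonparametric Estimation\\ via Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Boukai and Shang showed that fully connected ReLU networks can estimate a
H\"older regression function at the minimax rate, with no logarithmic loss. We give
a short, self-contained proof of their risk bound. The network repeats a single
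two-layer block, which re-expands a polynomial on the subcube containing the input,
and then reads off a constant term. No approximate multiplication is needed. The
statistical part is a variance calculation on one cube, and uses no spline theory,
concentration inequality or entropy bound. The proof works for every sample size
and width, and at a depth that depends only on the smoothness.
\end{abstract}

\section{Introduction}

Deep networks are widely used to fit regression functions, and it is natural to ask
whether they can be as accurate as classical smoothers. Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the pairs $(X_i,\epsilon_i)\in[0,1]^d\times\R$ are i.i.d.\ and the errors have
mean zero and finite variance $\tau^2$. Write $\mathbb X=(X_1,\ldots,X_n)$. Given a
class $\mathcal F$ of networks and a class $\mathcal H$ of regression functions, the
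quantity to be bounded is
\begin{equation}\label{eq:risk}
\inf_{\widehat f\in\mathcal F}\ \sup_{f_0\in\mathcal H}
\E_{f_0}\big(\|\widehat f-f_0\|_{L^2}^2\,\big|\,\mathbb X\big),
\end{equation}
where $\widehat f$ ranges over all estimators with values in $\mathcal F$.

For a $\beta$-H\"older ball, the benchmark is the rate $n^{-2\beta/(2\beta+d)}$ of
\citet{stone}. \citet{sh} and \citet{kl} reach it up to powers of $\log n$. The main
theorem of \citet[Theorem~1]{lbs} bounds \eqref{eq:risk} with no such loss. Its proof
builds networks for squares, products, univariate B-splines and tensor product
B-splines in turn, following the error through each stage. It then analyzes a spline
estimator using a quasi-interpolant \citep{gkkw}, the stability of the B-spline basis
\citep{deboor}, and the equivalence of empirical and population norms \citep{huang}.

There are other routes to the rate. One can take a classical rate-optimal estimator
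and replace it by a nearly closest network, using an approximation theorem such as
that of \citet{yarotsky} or \citet{pv}. The latter theorem even gives fixed depth.
That deduction is brief, but the work lies in the two theorems it quotes. For least
squares over the network class itself, which is a harder problem, the logarithms were
removed by \citet{ob} when $\beta=d=1$ and by \citet{nagler} for all $\beta$ and $d$,
under Gaussian noise and with narrower networks than ours. For general $\beta$, all of
these routes construct an approximate product, form approximate monomials from it, and
localize the resulting polynomials.

The purpose of this paper is to prove the theorem of \citet{lbs} in full from Taylor's
formula, linear algebra and Markov's inequality. Two observations shorten the proof.
First, \emph{localization alone can evaluate a polynomial}. Restricting a polynomial to
a subcube and rescaling is a linear operation on its coefficients. A block that selects
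an affine map according to the subcube containing the input can therefore look up a
local polynomial, and the same kind of block can zoom in on it. After a fixed number of
zooms, the constant coefficient is an accurate enough value. Second, \emph{a clipped fit
does not need a well-conditioned empirical Gram matrix}. Its error on a cube is bounded,
for every sample, by the bias plus the norms of two centered averages. Only their
variances have to be computed.

The ingredients have antecedents. Re-expanding a polynomial digit by digit is the reason
polynomials have low rank in quantized tensor formats \citep{grasedyck,an}. It is also
an instance of the cascade algorithm, which \citet{ddd} implemented by ReLU networks for
refinable functions; see also \citet{gantumur}. \citet{yz} and \citet{kl} update Taylor
coefficients linearly inside a network, although they evaluate the polynomials with
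product networks. Our selection block is a variant of the cube cutoff of
\citet[Lemma~A.6]{pv}, and like them we give up thin strips around the faces of the
cubes. The pilot estimator is a classical partitioning estimator \citep{gkkw,cf}, and
second-moment bounds for Gram matrices are standard in series regression \citep{newey}.
Our contribution is the proof obtained by combining these ideas. We do not claim the
rate, or its attainability at fixed depth, as new.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the theorem, and
Section~\ref{sec:proof} contains the whole proof. The Appendix lists the main symbols.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\sigma(t)=\max(t,0)$, applied to vectors coordinatewise. As in \citet{lbs},
$\mathcal F(L,\mathbf p(T))$ is the set of functions
\[
x\longmapsto W_{L+1}\sigma_{v_L}W_L\cdots\sigma_{v_1}W_1x,
\qquad \sigma_v(y)=\sigma(y-v),
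\]
from $\R^d$ to $\R$ with $L$ hidden layers of $T$ neurons each. The matrices $W_l$ and
shifts $v_l$ are unrestricted. A network can be widened by adding idle neurons and, if
$T\ge2$, deepened by means of $t=\sigma(t)-\sigma(-t)$. When networks with vector inputs
and outputs are composed, their numbers of hidden layers add.

Let $\Omega=[0,1]^d$, let $Q$ be the density of $X_i$, and put
$\|f\|_{L^2}^2=\int_\Omega f^2Q$. For $\beta,F>0$ and $r=\lceil\beta\rceil-1$, the
H\"older ball $\Lambda^\beta(F,\Omega)$ consists of the functions with
\[
\sum_{|\alpha|\le r}\sup_{x\in\Omega}|\partial^\alpha f(x)|
+\sum_{|\alpha|=r}\sup_{x\ne y\in\Omega}
\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_2^{\beta-r}}\le F .
\]
Let $f$ be such a function and $P_af$ its Taylor polynomial of degree $r$ at $a$. The
definition, the mean value theorem and Taylor's formula give, for $a,x\in\Omega$,
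\begin{equation}\label{eq:holder}
|f(x)|\le F,\qquad
|f(x)-f(a)|\le F\|x-a\|_2^{\min(\beta,1)},\qquad
|f(x)-P_af(x)|\le F\|x-a\|_2^{\beta}.
\end{equation}
The nearest-point map from $\R$ to $[-F,F]$ is
\[
\clip(t)=\sigma(t+F)-\sigma(t-F)-\sigma(F),
\]
a network with one hidden layer of three neurons.

The symbol $\lfloor\cdot\rfloor$ is the usual integer part, taken coordinatewise, and
$\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm. The letter $C$ denotes constants that
depend only on $d,\beta,F,\tau$ and the number $c$ in Assumption~\ref{A}. They may change
from line to line.

\section{Minimax Estimation by Neural Networks}\label{sec:main}

We work under the same assumption as \citet{lbs}.

\begin{assumption}\label{A}
The design density vanishes outside $\Omega$ and satisfies $c^{-1}\le Q\le c$ on
$\Omega$ for some $c>0$. The errors and the design are independent.
\end{assumption}

\begin{theorem}\label{thm}
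Suppose that Assumption~\ref{A} holds. Fix $\beta,F>0$ and put
$k=\max(\lceil\beta\rceil,2)$. For all integers $n,L,T\ge1$ there is an estimator
$\widehat f$ with values in $\mathcal F(L,\mathbf p(T))$ such that, for each
$\delta\in(0,1)$,
\begin{equation}\label{eq:finite}
\sup_{f_0\in\Lambda^\beta(F,\Omega)}
\E_{f_0}\big(\|\widehat f-f_0\|_{L^2}^2\,\big|\,\mathbb X\big)
\le\frac C\delta\Big(T^{-\frac{2\beta}{d}}+\frac Tn+\mathbf 1\{L\le2k\}\Big)
\end{equation}
outside an event of probability at most $\delta$. Hence, for arbitrary sequences
$L=L_n$ and $T=T_n$,
\begin{equation}\label{eq:lbs}
\inf_{\widehat f\in\mathcal F(L,\mathbf p(T))}\ \sup_{f_0\in\Lambda^\beta(F,\Omega)}
\E_{f_0}\big(\|\widehat f-f_0\|_{L^2}^2\,\big|\,\mathbb X\big)
=O_P\Big(T^{-\frac{2\beta}{d}}+\frac Tn+T^2\,4^{-\frac{L}{d+k}}\Big).
\end{equation}
If $T\asymp n^{\frac{d}{2\beta+d}}$, and either
$n^{\frac{2\beta+2d}{2\beta+d}}=O(4^{\frac L{d+k}})$ or $L\ge2k+1$, then the left side of
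\eqref{eq:lbs} is $O_P(n^{-\frac{2\beta}{2\beta+d}})$.
\end{theorem}

Theorem~1 of \citet{lbs} is \eqref{eq:lbs} under the further conditions $L\to\infty$,
$T\to\infty$ and $T\log T=o(n)$, together with the first case of the last assertion.
The bound \eqref{eq:finite} shows that the third term in \eqref{eq:lbs} can be dropped
once $L\ge2k+1$.

Our estimator does not use $Q$, $c$ or $\tau$. Unlike the spline network of
\citet{lbs}, it uses the radius $F$, as the minimax problem permits. Their further
theorems on limit distributions, testing and additive models are not considered here.

\section{Construction of an Optimal Network}\label{sec:proof}

We fit a polynomial on each cube of a grid, build a network that evaluates the fit at a
rounded input, and bound the error of the fit. An integer $M\ge1$ is fixed until
Section~\ref{sec:end}.

\subsection{A Pilot Estimator Through Piecewise Polynomials}

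Partition $[0,1)^d$ into the cubes
\[
I_j=\frac{j+[0,1)^d}{M},\qquad j\in\Gamma=\{0,\ldots,M-1\}^d .
\]
Let $\phi(u)=(u^\alpha)_{|\alpha|<k}\in\R^q$ be the vector of monomials of degree less
than $k$, with the constant $1$ listed first. Its length $q$ depends only on $d$ and $k$,
and its entries lie in $[0,1]$ when $u\in\Omega$. Let $\widehat\theta_j$ be the minimizer
of smallest Euclidean norm of
\[
\theta\longmapsto\sum_{i:\,X_i\in I_j}\big(Y_i-\theta^\top\phi(MX_i-j)\big)^2 .
\]
It is defined for every sample, even if $I_j$ contains no design point. Set
\[
\widehat p(x)=\widehat\theta_j^\top\phi(Mx-j),\qquad
\fpilot(x)=\clip\big(\widehat p(x)\big),\qquad x\in I_j .
\]

\subsection{Network Evaluation of Piecewise Polynomials}

The following block selects an affine map according to the position of its input.

\begin{proposition}\label{prop}
Let $B>0$ and let $\Psi_j:\R^{d+q}\to\R^{d+q}$, $j\in\Gamma$, be affine maps. There is a
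network $S$, with two hidden layers of at most $4(d+q)M^d$ neurons each, that has the
following property. Suppose that $w=(z,\theta)$ with $z\in I_m$, that every coordinate of
$Mz$ is at distance at least $1/n$ from the integers, and that
$\max_j\|\Psi_j(w)\|_\infty\le B$. Then $S(w)=\Psi_m(w)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop}]
Define
\begin{align*}
\rho_j(z)&=\sum_{l=1}^d\big[\sigma(j_l-Mz_l)+\sigma(Mz_l-j_l-1)\big],\\
S(w)&=\sum_{j\in\Gamma}\Big[\sigma\big(\Psi_j(w)-nB\rho_j(z)\big)
-\sigma\big(-\Psi_j(w)-nB\rho_j(z)\big)\Big],
\end{align*}
where the scalar $nB\rho_j(z)$ is subtracted from every coordinate. The first hidden
layer holds $\sigma(w)$, $\sigma(-w)$ and the $2dM$ neurons occurring in the $\rho_j$.
The second holds the $2(d+q)M^d$ neurons displayed in $S$.

Let $w$ be as stated. Since $\rho_m(z)=0$, the term $j=m$ equals $\Psi_m(w)$. If
$j\ne m$, some $Mz_l$ lies at least $1/n$ outside $[j_l,j_l+1]$. Then $nB\rho_j(z)\ge B$,
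and the $j$th term vanishes.
\end{proof}

For $j\in\Gamma$, define the $q\times q$ matrix $A_j$ by the polynomial identity
\begin{equation}\label{eq:zoom}
(A_j\theta)^\top\phi(u)=\theta^\top\phi\Big(\frac{j+u}{M}\Big).
\end{equation}
Thus $A_j$ restricts a polynomial to $I_j$ and rescales it to the unit cube. Column
$\alpha$ of $A_j$ lists the coefficients of $((j+u)/M)^\alpha$. They are nonnegative and
sum to $\prod_l((j_l+1)/M)^{\alpha_l}\le1$, so
\begin{equation}\label{eq:contract}
\|A_j\theta\|_1\le\|\theta\|_1 .
\end{equation}

Take $B=M+\max_j\|\widehat\theta_j\|_1$. Let $S_{\mathrm{load}}$ and $S_{\mathrm{zoom}}$
be the networks of Proposition~\ref{prop} for
\[
\Psi_j(z,\theta)=(Mz-j,\ \widehat\theta_j)
\qquad\text{and}\qquad
\Psi_j(z,\theta)=(Mz-j,\ A_j\theta),
\]
respectively. The estimator loads a polynomial, zooms $k-1$ times, and clips the constant
coefficient:
\begin{equation}\label{eq:net}
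\begin{aligned}
(z^{(1)},\theta^{(1)})&=S_{\mathrm{load}}(x,0),\\
(z^{(s+1)},\theta^{(s+1)})&=S_{\mathrm{zoom}}(z^{(s)},\theta^{(s)}),\qquad 1\le s<k,\\
\fnet(x)&=\clip\big(\phi(0)^\top\theta^{(k)}\big).
\end{aligned}
\end{equation}
This network has $2k+1$ hidden layers of at most $4(d+q)M^d$ neurons each, and its weights
are measurable functions of the data.

\begin{lemma}\label{lem:net}
There is a nonrandom set $E\subset\Omega$ of volume at most $2dk/n$, containing the
boundary of $\Omega$, such that
\[
\fnet(x)=\fpilot(\bar x)\quad\text{for all }x\in\Omega\setminus E,
\qquad\text{where }\bar x=M^{-k}\lfloor M^kx\rfloor .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $E$ be the set of $x\in\Omega$ for which some $M^sx_l$, with $1\le s\le k$ and
$1\le l\le d$, is at distance less than $1/n$ from an integer. Each pair $(s,l)$
contributes volume at most $2/n$. Fix $x\in\Omega\setminus E$ and put
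$a_s=\lfloor M^sx\rfloor$. We claim that, for $1\le s\le k$ and all $u\in[0,1)^d$,
\begin{equation}\label{eq:invariant}
z^{(s)}=M^sx-a_s,\qquad \|\theta^{(s)}\|_1\le B,\qquad
\phi(u)^\top\theta^{(s)}=\widehat p\Big(\frac{a_s+u}{M^s}\Big).
\end{equation}
By the choice of $E$ and $B$, Proposition~\ref{prop} gives
$S_{\mathrm{load}}(x,0)=(Mx-a_1,\widehat\theta_{a_1})$. This is the case $s=1$.

Assume \eqref{eq:invariant} for some $s<k$. Then $Mz^{(s)}=M^{s+1}x-Ma_s$, so
$z^{(s)}\in I_m$ with $m=a_{s+1}-Ma_s$. The distance condition of
Proposition~\ref{prop} holds because $x\notin E$. The bound by $B$ follows from
\eqref{eq:contract} and $\|Mz^{(s)}-j\|_\infty\le M$. Hence
$z^{(s+1)}=M^{s+1}x-a_{s+1}$ and $\theta^{(s+1)}=A_m\theta^{(s)}$. Now
\eqref{eq:contract} gives $\|\theta^{(s+1)}\|_1\le B$, and \eqref{eq:zoom} gives
\[
\phi(u)^\top\theta^{(s+1)}
=\widehat p\Big(\frac{a_s+(m+u)/M}{M^s}\Big)
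=\widehat p\Big(\frac{a_{s+1}+u}{M^{s+1}}\Big).
\]
This proves the claim. Taking $s=k$ and $u=0$ proves the lemma.
\end{proof}

\subsection{Error of the Pilot Estimator}

The next lemma bounds the error on one cube by a random variable that does not involve
$f_0$. This makes the supremum over the H\"older ball harmless.

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{A}, for each $j\in\Gamma$ there is a random variable $Z_j$, a
function of $(X_i,\epsilon_i)_{i\le n}$ alone, such that
$\E Z_j^2\le C(M^{-2\beta}+M^d/n)$ and
\[
\sup_{x\in I_j}|\fpilot(x)-f_0(x)|\le Z_j
\qquad\text{for every }f_0\in\Lambda^\beta(F,\Omega).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Put $\phi_i=\phi(MX_i-j)\mathbf 1\{X_i\in I_j\}$ and
\[
\widehat G=\frac{M^d}{n}\sum_{i=1}^n\phi_i\phi_i^\top,\qquad
G=\E\widehat G,\qquad
\Delta=\|\widehat G-G\|_{\mathrm{Fr}},\qquad
\eta=\Big\|\frac{M^d}{n}\sum_{i=1}^n\epsilon_i\phi_i\Big\|_2 .
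\]
The entries of $\phi_i$ lie in $[0,1]$ and vanish outside an event of probability at most
$cM^{-d}$. Adding up the variances of the entries of the two averages, we get
\begin{equation}\label{eq:variance}
\E\Delta^2\le cq^2M^d/n,\qquad \E\eta^2\le cq\tau^2M^d/n .
\end{equation}
A change of variables gives $G=\int_\Omega\phi(u)\phi(u)^\top Q((j+u)/M)\,du$. The
smallest eigenvalue of $G$ is therefore at least
$\kappa=c^{-1}\lambda_{\min}\big(\int_\Omega\phi\phi^\top\big)$. This number depends only
on $c,d,k$, and it is positive because the monomials are linearly independent.

Fix $f_0$ and write its Taylor polynomial at $j/M$ as $\theta^\top\phi(Mx-j)$. By
\eqref{eq:holder}, the remainder $R(x)=f_0(x)-\theta^\top\phi(Mx-j)$ satisfies
$|R|\le CM^{-\beta}$ on $I_j$. The normal equations, which hold whether or not
$\widehat G$ is invertible, read
\[
\widehat G(\widehat\theta_j-\theta)
=\frac{M^d}{n}\sum_{i=1}^n\big(\epsilon_i+R(X_i)\big)\phi_i .
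\]
Since $(M^d/n)\,\#\{i:X_i\in I_j\}=\widehat G_{11}\le c+\Delta$, the right side has norm
at most $\eta+CM^{-\beta}(c+\Delta)$. With $t=\|\widehat\theta_j-\theta\|_2$, it follows
that
\[
\kappa t\le\|G(\widehat\theta_j-\theta)\|_2\le\eta+C(M^{-\beta}+\Delta)+\Delta t .
\]
Dividing by $\max(1,t)$ removes $t$ from the right side:
\[
\min(1,t)\le C(M^{-\beta}+\Delta+\eta).
\]
Because of the clipping, this is all we need. Indeed $|f_0|\le F$, so for $x\in I_j$,
\begin{align*}
|\fpilot(x)-f_0(x)|
&\le\min\big(2F,\ |\widehat p(x)-f_0(x)|\big)
\le\min\big(2F,\ \sqrt q\,t\big)+|R(x)|\\
&\le C(M^{-\beta}+\Delta+\eta)=:Z_j .
\end{align*}
Neither $\Delta$ nor $\eta$ involves $f_0$, and \eqref{eq:variance} bounds $\E Z_j^2$.
\end{proof}

\subsection{Risk of the Network Estimator}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $K=4(d+q)$. If $T<K$ or $L\le2k$, then \eqref{eq:finite} holds for the zero network,
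whose risk is at most $F^2$. Otherwise take $M=\lfloor(T/K)^{1/d}\rfloor$. Then
$2^{-d}T\le KM^d\le T$, and $\fnet\in\mathcal F(L,\mathbf p(T))$.

Let $x\in I_j\setminus E$. The rounded point $\bar x$ also lies in $I_j$, and
$\|x-\bar x\|_2\le\sqrt d\,M^{-k}$. Since $k\min(\beta,1)\ge\beta$,
Lemmas~\ref{lem:net} and~\ref{lem:pilot} and \eqref{eq:holder} give
\[
|\fnet(x)-f_0(x)|
\le|\fpilot(\bar x)-f_0(\bar x)|+|f_0(\bar x)-f_0(x)|
\le Z_j+CM^{-\beta}.
\]
On $E$ the error is at most $2F$. Therefore, for every
$f_0\in\Lambda^\beta(F,\Omega)$,
\[
\|\fnet-f_0\|_{L^2}^2\le
\frac{c}{M^d}\sum_{j\in\Gamma}\big(Z_j+CM^{-\beta}\big)^2+\frac{8cdkF^2}{n}=:Z .
\]
The variable $Z$ does not involve $f_0$, so the left side of \eqref{eq:finite} is at most
$\E(Z\,|\,\mathbb X)$. By Lemma~\ref{lem:pilot},
\[
\E Z\le C\big(M^{-2\beta}+M^d/n\big)\le C\big(T^{-2\beta/d}+T/n\big),
\]
and Markov's inequality for $\E(Z\,|\,\mathbb X)$ proves \eqref{eq:finite}.

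If $L\le2k$, then $4^{L/(d+k)}\le16$. Hence
$\mathbf 1\{L\le2k\}\le16\,T^24^{-L/(d+k)}$, which gives \eqref{eq:lbs}. Finally, let
$T\asymp n^{d/(2\beta+d)}$. If $n^{(2\beta+2d)/(2\beta+d)}=O(4^{L/(d+k)})$, each of the
three terms in \eqref{eq:lbs} is $O(n^{-2\beta/(2\beta+d)})$. If $L\ge2k+1$, the same is
true of the three terms in \eqref{eq:finite}.
\end{proof}

\section*{Appendix: Index of Symbols}
\begin{itemize}
\item $k=\max(\lceil\beta\rceil,2)$: the order of the local polynomials, and the number of
blocks in \eqref{eq:net}.
\item $M$, $\Gamma$, $I_j$: the number of grid intervals per axis, the index set, and the
cubes.
\item $\phi$, $q$: the vector of monomials and its length.
\item $A_j$: the matrix that re-expands a polynomial on $I_j$; see \eqref{eq:zoom}.
\item $E$, $\bar x$: the discarded strips and the rounded input; see Lemma~\ref{lem:net}.
\item $Z_j$: the bound for the pilot error on $I_j$; see Lemma~\ref{lem:pilot}.
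\end{itemize}

\end{document}
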